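# Revisit Visual Adaptive Prompt Tuning: Root-$n$ Estimation at Every Prompt Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Visual Adaptive Prompt Tuning (VAPT) adapts a frozen attention head using prompts that a small network computes from the input. Its statistical guarantee bounds a Voronoi loss of the least-squares estimator by $\sqrt{\log(n)/n}$. That guarantee fixes the number of fitted prompts, and its hypotheses exclude ReLU, the activation the method uses. We prove the rate $n^{-1/2}$, in expectation and for a stronger loss, *simultaneously for all prompt lengths* from the true length to infinity. The result covers ReLU, GELU, SiLU, softplus and Mish. Identifiability is proved from explicit nondegeneracy conditions rather than assumed. As a consequence, the shared projector is estimated at rate $n^{-1/2}$ however the model is over-specified, and so is every prompt after a merging step. A matching lower bound shows that the rate is optimal.

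## 1 Introduction

An attention head can be read as a collection of mixture of experts (MoE) models, and prompts as new experts in these models [1]. Le et al. [2] used this reading to design VAPT, whose prompts depend on the input. For a fixed number $L'$ of fitted prompts, their main theorem gives the rate $(\log(n)/n)^{1/2}$ for a true prompt fitted once, and $(\log(n)/n)^{1/4}$ for one fitted several times.

The true number of prompts is unknown, and the experiments in [2] try lengths from 1 to 200. The theorem does not say how the error depends on this choice. Parameter counting suggests that it grows with $L'$, and gives no bound when $L'$ is unrestricted. We therefore ask:

> **(Q)** *Does least squares recover adaptive prompts at the parametric rate, however many prompts are fitted?*

We show that it does, with no logarithmic factor and no sparsity penalty.

**Contributions.** **1.** We bound a strengthened Voronoi loss by the $L^1$ regression error, uniformly over all mixing measures of bounded mass. **2.** We deduce the rate $n^{-1/2}$ with a constant independent of $L'$, for ReLU and its usual smooth variants. **3.** We prove that this rate is optimal. **4.** For any other $C^3$ activation, we show that the inverse bound of [2] already yields their conclusion without the logarithm.

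**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p(\mu)$ norm, and $\langle\cdot,\cdot\rangle_\mu$ for the $L^2(\mu)$ inner product. The standard basis vectors are $e_k$. Both $\sigma$ and $t_+=\max(t,0)$ act coordinatewise. The mass of a measure $G$ is $|G|$. Constants in $\lesssim$ may depend on the model and the true parameter, but never on $n$, $L'$, the fitted parameter or the data.

## 2 Background

### 2.1 Adaptive Prompts as Experts

The frozen head has $N\ge1$ known experts $h_j^0:\mathbb R^d\to\mathbb R^{d'}$ with known quadratic scores. Put
$$Z_0(x)=\sum_{j=1}^N e^{x^\top A_j^0x+a_j^0},\qquad H_0(x)=\sum_{j=1}^N e^{x^\top A_j^0x+a_j^0}h_j^0(x).$$
An adaptive prompt is $U\sigma(Wx)$. The matrix $W\in\mathbb R^{r\times d}$ belongs to the prompt, and the projector $U\in\mathbb R^{d\times r}$ is shared. These are $W_1$ and $W_2$ in [2]. Given known matrices $B\in\mathbb R^{d\times d}$ and $C\in\mathbb R^{d'\times d}$, set
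$$A=(BU)^\top,\qquad V=CU,\qquad K_A(x;W)=\exp\langle Ax,\sigma(Wx)\rangle .$$
A *mixing measure* $G$ consists of a projector $U$ and a nonnegative measure in the variable $W$, also written $G$. Its regression function is
$$f_G=\frac{H_0+VS_G}{Z_0+Z_G},\qquad Z_G(x)=\int K_A(x;W)\,dG,\qquad S_G(x)=\int K_A(x;W)\sigma(Wx)\,dG. \tag{1}$$
For $G=\sum_i e^{b_i}\delta_{W_i}$, this is the model of [2].

### 2.2 The Existing Guarantee

The true measure is $G_*=\sum_{j=1}^Lp_j\delta_{W_j^*}$, with $L\ge1$, weights $p_j>0$ and projector $U_*$. Its associated objects are $A_*,V_*,Z_*,S_*,f_*$. Let $\mathcal V_j$ be the Voronoi cell of $W_j^*$, with ties broken by index, and put $\Delta(W)=W-W_j^*$ on $\mathcal V_j$. The loss of [2], modelled on [3], is
$$\mathcal D_1(G,G_*)=\sum_j|G(\mathcal V_j)-p_j|+\sum_j\int_{\mathcal V_j}\big(\|\Delta\|^{s_j}+\|U-U_*\|^{s_j}\big)\,dG,$$
where $s_j=1$ if $\mathcal V_j$ contains one fitted atom and $s_j=2$ otherwise. Theorem 1 of [2] states that least squares with fixed $L'$ satisfies $\mathcal D_1=O_P(\sqrt{\log(n)/n})$, under three assumptions (A.1)–(A.3) on $\sigma$.

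## 3 Motivation

**Dependence on the Prompt Length.** The proof in [2] uses compactness of the set of measures with at most $L'$ atoms and bounded $b_i$. Its constants therefore depend on $L'$, and no fitted weight can approach zero. Without these restrictions, a continuum of faint prompts can contribute to the fit, and finite linear independence conditions no longer suffice.

**The Activation in Use.** Assumption (A.1) requires $U\sigma(Wx)$ to determine $(W,U)$. Rescaling violates this for ReLU, and permuting hidden units violates it whenever $r\ge2$. Assumption (A.3) requires linear independence of a family containing multiples of $\sigma''$, which vanishes almost everywhere for ReLU.

**The Role of the Frozen Head.** Conditions on $\sigma$ alone cannot identify $G_*$. If $L=1$ and every $h_j^0(x)$ equals $V_*\sigma(W_1^*x)$, then $f_*$ does not depend on $p_1$. Some condition on the frozen experts is needed, and we make one explicit.

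## 4 Statistical Guarantee at Every Prompt Length

**Problem Setup.** We observe $n$ independent pairs with
$$Y_i=f_*(X_i)+\varepsilon_i,\qquad X_i\sim\mu,\qquad \varepsilon_i\sim\mathcal N(0,\nu^2I_{d'}),$$
where $\nu>0$ and $\varepsilon_i$ is independent of $X_i$.

Let $\mathcal W\subset\mathbb R^{r\times d}$ be a closed ball centred at zero. Let $\mathcal U\subset\mathbb R^{d\times r}$ be compact and invariant under column permutations. For ReLU, we remove the scaling symmetry by requiring $\|BUe_k\|=1$ for all $k$ and all $U\in\mathcal U$.

Fix $M<\infty$. The class $\mathcal G_\infty$ consists of all nonnegative Borel measures on $\mathcal W$ of mass at most $M$, each paired with a projector in $\mathcal U$. The class $\mathcal G_{L'}$ consists of those supported on at most $L'$ points. We assume $G_*\in\mathcal G_L$. No lower bound is placed on the fitted weights.

**Least-Squares Estimator.** For $L\le L'\le\infty$, let
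$$\widehat G_{n,L'}\in\operatorname*{arg\,min}_{G\in\mathcal G_{L'}}\sum_{i=1}^n\|Y_i-f_G(X_i)\|^2 .$$
Minimizers exist by weak compactness, and any of them may be chosen.

**Voronoi Loss.** Define
$$\mathcal D^\circ(G)=\|A-A_*\|+\|V-V_*\|+\sum_{j=1}^L\Big(|G(\mathcal V_j)-p_j|+\Big\|\int_{\mathcal V_j}\Delta\,dG\Big\|\Big)+\int\|\Delta\|^2dG. \tag{2}$$
Relabelling the hidden units, $(W,U)\mapsto(PW,UP^\top)$ for a permutation matrix $P$, does not change $f_G$. Let $\mathcal D(G,G_*)$ be the minimum of $\mathcal D^\circ$ over relabellings of $G$. We call $G$ *aligned* if it attains this minimum.

The model sees $U$ only through $(A,V)$. If $\ker B\cap\ker C=\{0\}$, as for the identity matrices used in the proof in [2], then $\mathcal D_1\lesssim\mathcal D$ for aligned $G$. Unlike $\mathcal D_1$, the loss $\mathcal D$ always controls the projector and every cell mean to first order.

**Assumptions.**

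*(B.1) (Activation)* Either $\sigma$ is ReLU, or $\sigma$ is real-analytic on $\mathbb R$ and $\sigma(t)-t_+$ and its first two derivatives decay faster than every power as $|t|\to\infty$.

*(B.2) (Inputs)* The law $\mu$ has bounded support $\mathcal X$ and a bounded density that is bounded below on a ball centred at zero. The $h_j^0$ are measurable and bounded on $\mathcal X$.

*(B.3) (Frozen head)* For every linear subspace $\mathcal L\subseteq\mathbb R^{d'}$ of dimension at most $2r$, we have $\mu\{H_0\in\mathcal L\}=0$.

*(B.4) (General position)* The $W_j^*$ are interior to $\mathcal W$, and $V_*$ has rank $r$. The rows of $A_*$, together with the rows of any one or two of the $W_j^*$, are linearly independent.

GELU, SiLU, softplus and Mish satisfy (B.1). For linear experts $h_j^0(x)=C_jx$, the function $H_0$ is analytic with Jacobian $\sum_je^{a_j^0}C_j$ at zero, so (B.3) holds if this matrix has rank greater than $2r$. Condition (B.4) holds for almost every true parameter, whatever $L$ is, provided $d\ge3r$ and $B,C$ have rank at least $r$. VAPT is designed with $r\ll d$.

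**Theorem 1.** *Under (B.1)–(B.4), there is a constant $c_*$ such that, for every $n$,*
$$\mathbb E\Big[\sup_{L\le L'\le\infty}\mathcal D(\widehat G_{n,L'},G_*)\Big]\le\frac{c_*}{\sqrt n}.$$

**Implications for Prompt Estimation.** Because the supremum is inside the expectation, the prompt length may grow with $n$, depend on the data, or be infinite.

In every case $BU_*$ and $CU_*$ are estimated at rate $n^{-1/2}$. When all cells are over-fitted, the bound of [2] for the projector is $(\log(n)/n)^{1/4}$.

A fitted atom of weight $p$ lies within $O_P(p^{-1/2}n^{-1/4})$ of a true atom, while the barycentre of each cell lies within $O_P(n^{-1/2})$. Appendix B turns this into an estimator of every true prompt at rate $n^{-1/2}$ that needs no upper bound on $L$. It also proves the lower bounds.

**Other Smooth Activations.** Sigmoid and tanh do not satisfy (B.1). For all $C^3$ activations, Appendix B removes the logarithm whenever the inverse bound of [2] holds.

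## 5 Conclusion

Under (B.1)–(B.4), least squares recovers adaptive prompts at the optimal rate uniformly in the prompt length, including for ReLU. As in [2], the analysis concerns one row of one attention head, a global minimizer, and a fixed true parameter. The constant $c_*$ comes from a compactness argument, and we have not quantified its dependence on $d$, $r$ or $G_*$.

---

# Supplement

Appendix A proves Theorem 1. Appendix B contains the additional results, and Appendix C discusses earlier work.

## A Proofs

Write $F_G=f_G-f_*$. The rows of $W$, $W_j^*$ and $A_*$ are $w_k^\top$, $w_{jk}^\top$ and $a_k^\top$. From (1),
$$(Z_0+Z_G)F_G=(VS_G-V_*S_*)-f_*\,(Z_G-Z_*). \tag{3}$$

### A.1 Proof of Theorem 1

**Proposition 1.** *Under (B.1)–(B.4), $\mathcal D(G,G_*)\lesssim\|F_G\|_1$ for all $G\in\mathcal G_\infty$.*

We prove this in Appendix A.2. Here we deduce the theorem from it.

#### A.1.1 Expansion of the Regression Function

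Call a class $\mathcal H$ of functions on $\mathcal X$ *tame* if it is uniformly bounded and
$$\mathbb E\sup_{g\in\mathcal H}\Big|\sum_{i=1}^m\xi_ig(x_i)\Big|\lesssim\sqrt m\qquad\text{for all }m\text{ and }x_1,\dots,x_m\in\mathcal X,$$
where the $\xi_i$ are independent standard Gaussians. We use three standard facts [4, 5].

- The following classes are tame: a single bounded function, affine functions with bounded coefficients, and indicators of half-spaces. The last follows from Dudley's bound for VC classes.
- A fixed Lipschitz function of finitely many tame classes gives a tame class, by the Sudakov–Fernique inequality. This covers sums, products, and reciprocals of functions bounded away from zero.
- Mixtures of a tame class against signed measures of bounded total variation form a tame class.

For an indexed family of functions $F$ and numbers $a\ge0$, write $F=O_T(a)$ if the coordinates of $F$ lie in $a\mathcal H$ for one fixed tame class $\mathcal H$. Such bounds can be added, multiplied and integrated, and they imply $\|F\|_\infty\lesssim a$.

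Let $\mu_n$ be the empirical law of the $X_i$, and put $\langle\varepsilon,F\rangle_n=n^{-1}\sum_i\varepsilon_i^\top F(X_i)$. Only finitely many tame classes occur below. By symmetrization, there is a random variable $\zeta>0$ with $\mathbb E\zeta\lesssim n^{-1/2}$ such that, for all of them,
$$F=O_T(a)\quad\Longrightarrow\quad|\langle\varepsilon,F\rangle_n|\lesssim\zeta a,\qquad\|(\mu_n-\mu)F\|\lesssim\zeta a. \tag{4}$$
The families involved are jointly measurable and indexed by Borel subsets of Polish spaces, so their suprema are universally measurable. We will show that $\mathcal D(\widehat G_{n,L'},G_*)\lesssim\zeta$ for every sample and every $L'$.

With the convention $\sigma'=\mathbf 1_{(0,\infty)}$ for ReLU, define
$$\rho_{jk}(x;w)=\sigma(w^\top x)-\sigma(w_{jk}^\top x)-\sigma'(w_{jk}^\top x)(w-w_{jk})^\top x,$$
$$m_{jk}(x)=\frac{K_{A_*}(x;W_j^*)}{Z_0(x)+Z_*(x)}\Big[V_*e_k+(a_k^\top x)\big(V_*\sigma(W_j^*x)-f_*(x)\big)\Big],$$
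$$\mathcal R(G)=\|A-A_*\|^2+\|V-V_*\|^2+\sum_j|G(\mathcal V_j)-p_j|+\int\|\Delta\|^2dG .$$

**Lemma 1.** *Let $\sigma$ be ReLU or $C^3$, let $\mathcal X$ be bounded, and let the $h_j^0$ be bounded on $\mathcal X$. Uniformly over $\mathcal G_\infty$, we have $F_G=O_T(\mathcal R^{1/2})$ and*
$$F_G=\Phi_G+\sum_{j,k}m_{jk}\int_{\mathcal V_j}\rho_{jk}(\cdot\,;w_k)\,dG+O_T(\mathcal R). \tag{5}$$
*Here $\Phi_G$ is a linear combination of fixed bounded functions, with coefficients the entries of $A-A_*$, $V-V_*$ and $\int_{\mathcal V_j}\Delta\,dG$. If $\sigma\in C^3$, the middle term of (5) is also $O_T(\mathcal R)$.*

*Proof.* For $w$ in a bounded set, the functions $\sigma'(w^\top x)$ form a tame class. Integrating along a segment gives
$$\sigma(w^\top x)-\sigma(w'^\top x)=O_T(\|w-w'\|),\qquad\rho_{jk}(\cdot\,;w)-\rho_{jk}(\cdot\,;w')=O_T(\|w-w'\|). \tag{6}$$
The pair $(Z_G,VS_G)$ is the $G$-integral of $\psi=e^{\langle Ax,z\rangle}(1,Vz)$ at $z=\sigma(Wx)$. On $\mathcal V_j$, expand $\psi$ to first order in $(z,A,V)$ about $(\sigma(W_j^*x),A_*,V_*)$. By (6), the integral remainder is $O_T(\|\Delta\|^2+\|A-A_*\|^2+\|V-V_*\|^2)$. The $k$th increment of $z$ is
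$$\sigma'(w_{jk}^\top x)(w_k-w_{jk})^\top x+\rho_{jk}(x;w_k).$$
Now integrate against $G$. In the constant term and the $(A,V)$ terms, replacing $G(\mathcal V_j)$ by $p_j$ costs $O_T(\mathcal R)$. Hence the right side of (3), divided by $Z_0+Z_*$, has the expansion (5).

Since $\int\|\Delta\|dG\lesssim\mathcal R^{1/2}$, both $Z_G-Z_*$ and $VS_G-V_*S_*$ are $O_T(\mathcal R^{1/2})$. So is $F_G$, because $Z_0$ is bounded below on $\mathcal X$. The error from dividing (3) by $Z_0+Z_*$ rather than $Z_0+Z_G$ is
$$\frac{(Z_G-Z_*)F_G}{Z_0+Z_*}=O_T(\mathcal R).$$
Finally, if $\sigma\in C^3$, the functions $\sigma''(w^\top x)$ are tame, so $\rho_{jk}=O_T(\|w-w_{jk}\|^2)$. ∎

Note that $\mathcal R\lesssim\mathcal D^\circ$ and $\Phi_G=O_T(\mathcal D^\circ)$.

For the rest of Appendix A.1, let $G=\widehat G_{n,L'}$ be aligned, and write $F=F_G$ and $\mathcal D=\mathcal D^\circ(G)$. Optimality gives
$$\mu_n\big(\|F\|^2-\|F_{G'}\|^2\big)\le2\langle\varepsilon,F-F_{G'}\rangle_n\qquad\text{for all }G'\in\mathcal G_{L'}. \tag{7}$$

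#### A.1.2 Analytic Activations

Lemma 1 gives $F=O_T(\mathcal D)$, and thus $\|F\|^2=O_T(\mathcal D)$. By Proposition 1, (4), and (7) with $G'=G_*$,
$$\mathcal D^2\lesssim\|F\|_2^2\lesssim\zeta\mathcal D .$$
This proves the theorem for analytic $\sigma$.

#### A.1.3 The ReLU Activation

For ReLU, the middle term of (5) is no longer $O_T(\mathcal D)$. We therefore compare $G$ with a measure that retains its small kink displacements, so that their contribution to the noise cancels. Since $\mathcal D$ is bounded, we may assume that $\zeta$ is smaller than a fixed constant.

**Step 1 - Kink decomposition.** Write $\iota=(j,k)$. For $\omega\perp w_\iota$, put $\kappa_\iota(x;\omega)=\rho_\iota(x;w_\iota+\omega)$. Directly from the definition,
$$0\le\kappa_\iota(x;\omega)\le\big(|\omega^\top x|-|w_\iota^\top x|\big)_+, \tag{8}$$
with equality on the right when $\omega^\top x$ and $w_\iota^\top x$ have opposite signs. Hence $\kappa_\iota(\cdot\,;\omega)\lesssim\|\omega\|$, and it vanishes outside $\mathcal S_\iota(\|\omega\|)$, where
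$$\mathcal S_\iota(h)=\Big\{x\in\mathcal X:|w_\iota^\top x|\le h\sup_{x'\in\mathcal X}\|x'\|\Big\}.$$
By (B.2) and (B.4),
$$\mu(\mathcal S_\iota(h))\lesssim h,\qquad\mu(\mathcal S_\iota(h)\cap\mathcal S_{\iota'}(h'))\lesssim hh'\quad(\iota\ne\iota'). \tag{9}$$

Consider the functions $m_\iota[\kappa_\iota(\cdot\,;\omega)-\kappa_\iota(\cdot\,;\omega')]/\|\omega-\omega'\|$ with $\|\omega\|,\|\omega'\|\le h$. By (6), they lie in one tame class, and they vanish outside $\mathcal S_\iota(h)$. Apply tameness to the sample points in that slab. The supremum of $|\langle\varepsilon,\cdot\rangle_n|$ over these functions then has expectation $\lesssim\sqrt{h/n}$.

Multiply this supremum by $h^{-1/3}$, sum over dyadic $h$ below a fixed constant, and add the result to $\zeta$. We still have $\mathbb E\zeta\lesssim n^{-1/2}$, and for bounded $\omega,\omega'$,
$$\big|\big\langle\varepsilon,m_\iota[\kappa_\iota(\cdot\,;\omega)-\kappa_\iota(\cdot\,;\omega')]\big\rangle_n\big|\lesssim\zeta\,\|\omega-\omega'\|\,(\|\omega\|+\|\omega'\|)^{1/3}. \tag{10}$$

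For $W\in\mathcal V_j$, write $w_k=(1+\tau)w_\iota+\omega$ with $\omega\perp w_\iota$. The function $\rho_\iota$ is positively homogeneous in $w$. So for $\tau\ge-1$,
$$\rho_\iota(\cdot\,;w_k)-\kappa_\iota(\cdot\,;\omega)=\big[\rho_\iota(\cdot\,;w_k)-\rho_\iota(\cdot\,;w_k+\tau\omega)\big]+\tau\kappa_\iota(\cdot\,;\omega)=O_T(\|\Delta\|^2).$$
The same bound holds for $\tau<-1$, since then $\|\Delta\|\gtrsim1$.

Let $\gamma_\iota$ be the image of $G|_{\mathcal V_j}$ under $W\mapsto\omega$, and put $\gamma=\sum_\iota\gamma_\iota$. Then $\int\|\omega\|^2d\gamma\le\mathcal D$ and $\|\int\omega\,d\gamma_\iota\|\le\mathcal D$. Lemma 1 becomes
$$F_G=R+\sum_\iota m_\iota\int\kappa_\iota(\cdot\,;\omega)\,d\gamma_\iota,\qquad R=O_T(\mathcal D^\circ(G)). \tag{11}$$
This representation is valid for every member of $\mathcal G_\infty$.

For $h\ge0$, let $F^{\le h}$ be the sum in (11) with the integrals restricted to $\|\omega\|\le h$, and let $F^{>h}=F-F^{\le h}$. Define
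$$b(h)=\int_{\|\omega\|>h}\|\omega\|\,d\gamma,\qquad t(h)=\int_{\|\omega\|\le h}\|\omega\|^2d\gamma,\qquad e(h)=\|F^{>h}\|_2+\mathcal D .$$
By (8) and (9), $\|F^{\le h}\|_1\lesssim t(h)\le\mathcal D$.

**Step 2 - Tail bound.** We claim that
$$b(s)\lesssim s^{-1/2}e(h)\qquad\text{for }s\ge h,\ s>0. \tag{12}$$
We may assume that $s$ is at most the radius of $\mathcal W$, since otherwise $b(s)=0$.

Near the origin, both $\|m_\iota\|$ and the density of $\mu$ are bounded below, because $V_*e_k\neq0$ and $f_*$ is bounded. In that region choose a ball $\mathcal B_\iota$ centred on $w_\iota^\perp$ and at positive distance from every other hyperplane $w_{\iota'}^\perp$. On this ball, (8) gives $\kappa_{\iota'}(\cdot\,;\omega)\lesssim\|\omega\|^2$ for $\iota'\ne\iota$. Since $\kappa_\iota\ge0$, (11) yields
$$\int_{\|\omega\|>s}\kappa_\iota(x;\omega)\,d\gamma_\iota\lesssim\|F^{>h}(x)\|+\mathcal D\qquad(x\in\mathcal B_\iota).$$

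Integrate over $\mathcal B_\iota\cap\mathcal S_\iota(s)$. By Cauchy–Schwarz, the right side contributes $\lesssim s^{1/2}e(h)$.

For the left side, fix $\omega$ with $\|\omega\|>s$. Consider the disc in $w_\iota^\perp$ with the same centre as $\mathcal B_\iota$ and half its radius. On at least half of this disc, $|\omega^\top x|\gtrsim\|\omega\|$. Move these points off the hyperplane by at most a small constant times $s$, towards the side where the two signs in (8) are opposite. This gives a subset of $\mathcal B_\iota\cap\mathcal S_\iota(s)$ of measure $\gtrsim s$ on which $\kappa_\iota\gtrsim\|\omega\|$. Summing over $\iota$ gives $s\,b(s)\lesssim s^{1/2}e(h)$, which is (12).

Applying (12) at $s,2s,4s,\dots$ gives
$$\int_{\|\omega\|>s}\|\omega\|^{4/3}d\gamma\lesssim s^{-1/6}e(h),\qquad\int_{\|\omega\|>s}\|\omega\|^{3/2}d\gamma\lesssim e(h)\log(2+1/s). \tag{13}$$

**Step 3 - A preliminary rate.** Take $G'=G_*$ in (7). Proposition 1 gives $e(0)\lesssim\|F\|_2$, and Lemma 1 gives $\|F\|^2=O_T(\mathcal D)$. By (4), (10), and (13) with $s=e(0)^{2/3}$,
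$$e(0)^2\lesssim\zeta\Big(\mathcal D+\int\|\omega\|^{4/3}d\gamma\Big)\lesssim\zeta\,e(0)^{8/9}.$$
Also $\|F^{\le h}\|_2\lesssim\int\|\omega\|^{3/2}d\gamma$, by (8) and (9). Using (13) with $s=\zeta$, we obtain, for all $h$,
$$\mathcal D\le e(0)\lesssim\zeta^{9/10},\qquad\|F^{\le h}\|_2+e(h)\lesssim\zeta^{7/8}. \tag{14}$$
In particular, $G(\mathcal V_j)\ge p_j/2$.

**Step 4 - The competitor.** Let $\zeta^{1/5}\le h\le h_1$, where $h_1\le 1$ is a small constant. Put
$$\tilde\omega=\omega\mathbf 1\{\|\omega\|\le h\},\qquad\theta_\iota=\frac1{G(\mathcal V_j)}\int\tilde\omega\,d\gamma_\iota,\qquad\eta=h^{-1/2}e(h).$$
Then $\|\theta_\iota\|\le h$ and $\|\theta_\iota\|\lesssim\mathcal D^{1/2}$. By (12), also $\|\theta_\iota\|\lesssim\mathcal D+b(h)\lesssim\eta$.

Construct $G'$ from $G$ by three operations:

- replace the projector by $U_*$;
- multiply the measure on $\mathcal V_j$ by $p_j/G(\mathcal V_j)$;
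- replace row $k$ of each $W\in\mathcal V_j$ by $w_\iota+\tilde\omega-\theta_\iota$.

For small $h_1$, the new points stay in $\mathcal V_j\cap\mathcal W$. The mass is $|G_*|$ and the number of support points has not increased, so $G'\in\mathcal G_{L'}$. The cell masses, cell means and projector of $G'$ are exact. Hence $\mathcal D^\circ(G')\lesssim t(h)$.

Applying (11) to $G'$ gives $F_{G'}=F^{\le h}+R'+\Xi$, where $R'=O_T(t(h))$ and
$$\Xi=\sum_\iota m_\iota\int\big[\kappa_\iota(\cdot\,;\tilde\omega-\theta_\iota)-\kappa_\iota(\cdot\,;\tilde\omega)\big]d\gamma_\iota+O_T(\mathcal D^{3/2}).$$
The last term accounts for $p_j/G(\mathcal V_j)=1+O(\mathcal D)$. The bracket is $O_T(\eta)$ and vanishes outside $\mathcal S_\iota(\|\tilde\omega\|+\|\theta_\iota\|)$.

Hölder's inequality gives $\int(\|\tilde\omega\|+\|\theta_\iota\|)^a\,d\gamma_\iota\lesssim\mathcal D^{a/2}$ for $0<a\le2$. Combine this with (9), (10), (14) and $\eta\le\zeta^{-1/10}e(h)$ to get
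$$\Xi=O_T(\eta),\qquad\|\Xi\|_2\lesssim\eta\mathcal D^{1/4}\lesssim\zeta^{1/8}e(h),\qquad|\langle\varepsilon,\Xi\rangle_n|\lesssim\zeta\eta\mathcal D^{1/6}\lesssim\zeta e(h). \tag{15}$$

**Step 5 - Comparison.** We have
$$F-F_{G'}=F^{>h}-R'-\Xi=O_T(\eta),\qquad F+F_{G'}=O_T(\mathcal D^{1/2}).$$
So replacing $\mu_n$ by $\mu$ in (7) costs $\lesssim\zeta\eta\mathcal D^{1/2}\lesssim\zeta e(h)$. Bounding the noise term by (4), (10), (13) and (15) gives
$$\|F\|_2^2-\|F_{G'}\|_2^2\lesssim\zeta h^{-1/6}e(h).$$
The left side equals
$$\|F^{>h}\|_2^2+2\langle F^{>h},F^{\le h}\rangle_\mu-\langle R',2F^{\le h}+R'\rangle_\mu-\langle\Xi,2F^{\le h}+2R'+\Xi\rangle_\mu .$$
The fourth term is $O(\zeta e(h))$ by (14) and (15). The third is $O(t(h)^2)$. Expanding the second by (11) produces three kinds of terms:

- The term containing $R$ is $O(\mathcal D\,t(h))$, since $\|F^{\le h}\|_1\lesssim t(h)$.
- Terms with $\iota\ne\iota'$ are $O(\mathcal D\,t(h))$, since (9) gives $\int\kappa_\iota(x;\omega)\kappa_{\iota'}(x;\omega')\,d\mu\lesssim\|\omega\|^2\|\omega'\|^2$.
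- Terms with $\iota=\iota'$ are nonnegative.

Therefore $\|F^{>h}\|_2^2\lesssim\zeta h^{-1/6}e(h)+\mathcal D\,t(h)$. Proposition 1 gives $\mathcal D\lesssim\|F\|_1\lesssim\|F^{>h}\|_2+t(h)$. Since $t(h)\le\mathcal D\le e(h)$, we conclude that
$$e(h)\lesssim\zeta h^{-1/6}+t(h)\qquad(\zeta^{1/5}\le h\le h_1). \tag{16}$$

**Step 6 - Absorption.** By Fubini's theorem, $t(h)\le\int_0^hb(s)\,ds$. For $s\le\zeta^{1/5}$, use $b(s)\lesssim s^{-1/2}e(0)$. For larger $s$, use $b(s)\lesssim s^{-1/2}e(s)$ and (16). Since $t$ is nondecreasing,
$$t(h)\lesssim\zeta^{1/10}e(0)+\int_0^h\big(\zeta s^{-2/3}+s^{-1/2}t(h)\big)ds\lesssim\zeta+h^{1/2}t(h).$$
Take $h$ to be a constant $h_0\le h_1$ small enough to absorb the last term. Then $t(h_0)\lesssim\zeta$, and (16) gives $\mathcal D\le e(h_0)\lesssim\zeta$. This proves Theorem 1. ∎

### A.2 Proof of Proposition 1

Let $E=\ker A_*$, and let a bar denote restriction of a linear map to $E$. By (B.4), each $\bar W_j^*$ maps onto $\mathbb R^r$, and the forms $\bar w_{jk}$ are nonzero and pairwise non-proportional.

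Call $x$ *regular* if $w_{jk}^\top x\ne0$ for all $j,k$. Put $z_j(v)=(W_j^*v)_+$. For $v\in E$ outside finitely many hyperplanes, a nonzero $z_j(v)$ differs from every other $z_i(v)$.

**Lemma 2.**

*(a) If $\ell_i$ are nonzero, pairwise non-proportional linear forms and $P_i$ are polynomials with $\sum_iP_i\cdot(\ell_i)_+\equiv0$, then every $P_i$ is zero.*

*(b) The values of $S_*$ span $\mathbb R^r$.*

*(c) If $(Wv)_+\in\{z_1(v),\dots,z_L(v)\}$ for all $v\in E$, then $\bar W\in\{0,\bar W_1^*,\dots,\bar W_L^*\}$.*

*(d) If $\sigma$ is analytic, then $\sigma^{(m)}(0)\ne0$ for some even $m\ge2$.*

*Proof.* (a) Cross $\{\ell_i=0\}$ at a point on no other hyperplane. The polynomials representing the sum on the two sides are both zero, and they differ by $P_i\ell_i$.

(b) For $v\in E$, we have $S_*(tv)/t\to\sum_jp_jz_j(v)$ as $t\to\infty$. The coordinates of this limit are linearly independent functions by (a).

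(c) Suppose $\bar w_k\ne0$. On the half-space $\{w_k^\top v>0\}$, the number $w_k^\top v$ equals one of the $w_{jk}^\top v$. Finitely many proper subspaces cannot cover an open set, so $\bar w_k=\bar w_{jk}$ for some $j$. Off finitely many hyperplanes, no other index matches this coordinate. Thus $(Wv)_+=z_j(v)$ on the half-space. In particular, $Wv=W_j^*v$ on the nonempty open cone $\{v\in E:W_j^*v>0\}$.

(d) The even analytic function $\sigma(t)+\sigma(-t)$ is unbounded, hence nonconstant. ∎

#### A.2.1 Local Part

Suppose that aligned measures $G_m$ satisfy $0<\mathcal D_m:=\mathcal D^\circ(G_m)\to0$ and $\|F_{G_m}\|_1/\mathcal D_m\to0$. We derive a contradiction.

**Step 1 - Taylor expansion.** Let $\mathcal F$ be the set of continuous functions on $\mathcal W$ that are $C^2$ near each $W_j^*$. Choose smooth cutoffs $0\le\chi_j\le1$, equal to one near $W_j^*$, with supports inside the interior of $\mathcal V_j$ and disjoint from $\{\bar W=0\}$. Then
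$$|\chi_j-\mathbf 1_{\mathcal V_j}|\lesssim\|\Delta\|^2. \tag{17}$$
For $i=1,2$, let $T_ig$ be the sum over $j$ of $\chi_j$ times the order-$i$ Taylor polynomial of $g$ at $W_j^*$.

By (2) and (17), we may pass to a subsequence along which
$$\frac{A_m-A_*}{\mathcal D_m}\to\dot A,\qquad\frac{V_m-V_*}{\mathcal D_m}\to\dot V,\qquad\frac1{\mathcal D_m}\int\chi_j\,(1,\Delta,\Delta^{\otimes2})\,d(G_m-G_*)\to(\alpha_j,\beta_j,\Gamma_j),$$
and the measures $\|\Delta\|^2G_m/\mathcal D_m$ converge weakly. Remove the true atoms from their limit, and write what remains as $\|\Delta\|^2\lambda$. Lower semicontinuity gives
$$\Sigma_j:=\Gamma_j-\int\chi_j\Delta^{\otimes2}d\lambda\succeq0.$$
For $g\in\mathcal F$, the function $(g-T_2g)/\|\Delta\|^2$ extends continuously by zero at the true atoms. Therefore $\mathcal D_m^{-1}\int g\,d(G_m-G_*)$ converges to
$$\Lambda g=\sum_j\Big[\alpha_jg(W_j^*)+\langle\beta_j,\nabla g(W_j^*)\rangle+\tfrac12\langle\Sigma_j,\nabla^2g(W_j^*)\rangle\Big]+\int(g-T_1g)\,d\lambda. \tag{18}$$

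Call a functional of the form (18) *tangent* if every $\Sigma_j\succeq0$, and $\lambda$ is a nonnegative measure that charges no true atom and satisfies $\int\|\Delta\|^2d\lambda<\infty$. Tangent functionals have two properties.

- They are continuous under convergence that is uniform on $\mathcal W$ and $C^2$ on a fixed neighbourhood of the true atoms.
- If $g\ge0$ vanishes at all true atoms, then $T_1g=0$ and every term in (18) is nonnegative.

**Step 2 - Non-vanishing limit.** We have $(\Lambda,\dot A,\dot V)\ne0$. Otherwise, testing with $\|\Delta\|^2$, $\chi_j$ and $\chi_j\Delta$, and using (17), would show that every term of $\mathcal D_m$ is $o(\mathcal D_m)$.

**Step 3 - Application of Fatou's lemma.** For regular $x$, the function $K_{A_*}(x;\cdot)$ lies in $\mathcal F$. Since $G_m\to G_*$ weakly, $(Z_{G_m}-Z_*)(x)/\mathcal D_m$ converges to
$$\dot Z(x)=\Lambda K_{A_*}(x;\cdot)+\sum_jp_jK_{A_*}(x;W_j^*)\langle\dot Ax,\sigma(W_j^*x)\rangle. \tag{19}$$
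Likewise, $(S_{G_m}-S_*)/\mathcal D_m$ has a limit $\dot S$, which vanishes if $\Lambda=0$ and $\dot A=0$.

By (3) and Fatou's lemma, $\dot VS_*+V_*\dot S=f_*\dot Z$ holds $\mu$-almost everywhere. Hence $\dot ZH_0$ lies in the column space of $[V_*,\dot V]$, and (B.3) gives $\dot Z=0$ $\mu$-almost everywhere.

The function $\dot Z$ is continuous at regular points, and $t\mapsto\dot Z(tx)$ is analytic on $(0,\infty)$. For ReLU, the latter holds because $K_{A_*}(tx;W)=\exp(t^2\langle A_*x,(Wx)_+\rangle)$. For analytic $\sigma$, it holds because $t\mapsto K_{A_*}(tx;\cdot)$ is analytic into $C^2(\mathcal W)$. By (B.2), $\dot Z$ therefore vanishes at every regular point of $\mathbb R^d$.

For ReLU, the normalization of $\mathcal U$ gives $\dot a_k\perp a_k$, where $\dot a_k^\top$ is row $k$ of $\dot A$. Lemma 3 below now shows that $\Lambda=0$ and $\dot A=0$. Then $\dot VS_*=0$ on a ball about zero, and hence everywhere by continuation along rays. Lemma 2(b) gives $\dot V=0$, contradicting Step 2.

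**Lemma 3.** *Let $\Lambda$ be tangent, and suppose that (19) vanishes at every regular $x$. For ReLU, assume also that $\dot a_k\perp a_k$ for all $k$. Then $\Lambda=0$ and $\dot A=0$.*

*Proof.* Throughout, $v\in E$ is regular.

*(i) The kernel of $\dot A$.* At $x=tv$, the hypothesis reads
$$\Lambda1+\sum_jp_j\langle t\dot Av,\sigma(tW_j^*v)\rangle=0.$$
Letting $t\to0$ gives $\Lambda1=0$. Dividing by $t^2$ and letting $t\to\infty$ gives $\sum_{j,k}p_j(\dot a_k^\top v)(w_{jk}^\top v)_+=0$. By Lemma 2(a), $\dot A$ vanishes on $E$. Thus $\dot A=\dot J^\top A_*$ for some $r\times r$ matrix $\dot J$.

*(ii) The support of $\lambda$.* Take $x=tv+u/t$ and put $y=A_*u$, which can be any vector in $\mathbb R^r$. By (B.1), as $t\to\infty$,
$$K_{A_*}(x;W)\to e^{\langle y,(Wv)_+\rangle}$$
uniformly on $\mathcal W$ and in $C^2$ near the true atoms. Hence
$$\Lambda e^{\langle y,(Wv)_+\rangle}+\sum_jp_je^{\langle y,z_j(v)\rangle}\langle y,\dot Jz_j(v)\rangle=0 .$$
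Apply the differential operator $\pi(\nabla_y)$ at $y=0$, where $\pi(z)=\prod_j\|z-z_j(v)\|^2$. The sum contributes $\sum_jp_j\langle\nabla\pi(z_j(v)),\dot Jz_j(v)\rangle=0$. So $\Lambda\pi((Wv)_+)=0$, and positivity gives $\pi((Wv)_+)=0$ for $\lambda$-almost every $W$.

Use a countable dense set of $v$, continuity in $v$, and Lemma 2(c). It follows that $\lambda$ is concentrated on the disjoint compact sets
$$\mathcal N_0=\{W\in\mathcal W:\bar W=0\},\qquad\mathcal N_j=\{W\in\mathcal W:\bar W=\bar W_j^*\},\quad1\le j\le L .$$
Put $\Lambda'g=\Lambda g-\int_{\mathcal N_0}g\,d\lambda$. This functional is tangent, and depends only on the values of $g$ near $\mathcal N=\mathcal N_1\cup\dots\cup\mathcal N_L$.

*(iii) A polynomial identity.* Let $I(W)$ be the diagonal matrix with entries $\mathbf 1\{w_k^\top v>0\}$. It is locally constant near $\mathcal N$. Define
$$\ell(W)=\langle A_*u,I(W)Wv\rangle,\qquad Q(W)=\langle A_*u,I(W)Wu\rangle .$$
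Let $\ell_j,Q_j$ be their values at $W_j^*$. Let $\dot\ell_j,\dot Q_j$ be the same values with $\dot A$ in place of $A_*$.

Take $x=stv+u/t$ with $s>0$. By (B.1), for every $m$, as $t\to\infty$,
$$\langle A_*x,\sigma(Wx)\rangle=s\ell(W)+t^{-2}Q(W)+O(t^{-m})$$
in $C^2$ near $\mathcal N$. The analogous expansion holds with $\dot A$, because $\dot Av=0$. On $\mathcal N_0$, the value $K_{A_*}(x;W)$ does not depend on $s$. Therefore the entire function
$$\Psi(s,\epsilon)=\Lambda'e^{s\ell+\epsilon Q}+\sum_jp_je^{s\ell_j+\epsilon Q_j}(s\dot\ell_j+\epsilon\dot Q_j)$$
satisfies $\Psi(s,t^{-2})-\Psi(1,t^{-2})=O(t^{-m})$ for every $m$. So $\Psi$ does not depend on $s$. Differentiating at the origin shows that, for every polynomial $\pi(\ell,Q)$ divisible by $\ell$,
$$\Lambda'\pi(\ell,Q)+\sum_jp_j\big\langle\nabla\pi(\ell_j,Q_j),(\dot\ell_j,\dot Q_j)\big\rangle=0. \tag{20}$$

*(iv) Isolating one hidden unit.* Fix $j$ and $k$. Choose $v$ so that only the $k$th coordinate of $W_j^*v$ is positive and $z_i(v)\ne z_j(v)$ for $i\ne j$. For $u$ outside finitely many hyperplanes, $\ell_j$ is nonzero and differs from every other $\ell_i$. In particular, $a_k^\top u\ne0$.

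Choose a polynomial $\phi$ with $\phi(\ell_j)=1$ and $\phi'(\ell_j)=0$ that vanishes at $0$ and at the other $\ell_i$. On $\mathcal N_j$ we have $\ell=\ell_j$, and near $\mathcal N_j$,
$$Q-Q_j=(a_k^\top u)\,(w_k-w_{jk})^\top u .$$

First take $\pi=\phi(\ell)^2(Q-Q_j)^2$ in (20). The sum vanishes. By positivity, $\Sigma_j$ annihilates $e_ku^\top$, and $(w_k-w_{jk})^\top u=0$ for $\lambda$-almost every $W\in\mathcal N_j$. Let $u$ range over a basis, and vary $j$ and $k$. Since $\lambda$ charges no true atom, we obtain $\Sigma_j=0$ and $\lambda(\mathcal N_j)=0$ for all $j\ge1$.

Next, $\pi=\phi(\ell)^2$ gives $\alpha_j=0$. Then $\Lambda1=0$ gives $\lambda(\mathcal N_0)=0$.

Finally, $\pi=\phi(\ell)^2(Q-Q_j)$ gives
$$(a_k^\top u)(\beta_{jk}^\top u)+p_j(\dot a_k^\top u)(w_{jk}^\top u)=0,$$
where $\beta_{jk}^\top$ is row $k$ of $\beta_j$. By continuity this holds for all $u$. Since $a_k$ and $w_{jk}$ are independent, unique factorization yields numbers $\tau_k$ with
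$$\dot a_k=\tau_ka_k,\qquad\beta_{jk}=-p_j\tau_kw_{jk}.$$

*(v) Excluding rescaling.* For ReLU, $\dot a_k\perp a_k$ gives $\tau_k=0$. For analytic $\sigma$, put $\tilde\sigma(t)=\sigma(t)-t\sigma'(t)$. The hypothesis now says that, for all $x$,
$$\sum_{j,k}p_j\tau_kK_{A_*}(x;W_j^*)\,(a_k^\top x)\,\tilde\sigma(w_{jk}^\top x)=0 .$$
Differentiate at $v\in E$ in a direction $u$ with $A_*u=e_k$. This gives $\tau_k\sum_jp_j\tilde\sigma(w_{jk}^\top v)=0$. With the even $m$ of Lemma 2(d), the terms of degree $m$ in $v$ give
$$\tau_k(1-m)\sum_jp_j(w_{jk}^\top v)^m=0.$$
Hence $\tau_k=0$. ∎

#### A.2.2 Global Part

By the local part, if Proposition 1 fails, there are $G_m$ with $\inf_m\mathcal D(G_m,G_*)>0$ and $\|F_{G_m}\|_1\to0$. Along a subsequence, the measures converge weakly and the projectors converge. The limit $G\in\mathcal G_\infty$ satisfies $f_G=f_*$ $\mu$-almost everywhere.

We show below that, after relabelling, $G$ has the same measure as $G_*$ and $(A,V)=(A_*,V_*)$. Then $\mathcal D(G_m,G_*)\to0$ along the subsequence, a contradiction.

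**Proof of Identifiability.** By (3), $(Z_G-Z_*)H_0$ lies in the column space of $[V,V_*]$ almost everywhere. Condition (B.3) gives $Z_G=Z_*$ almost everywhere, and then (3) gives $VS_G=V_*S_*$. Both identities extend to $\mathbb R^d$ by continuity and continuation along rays. At $x=0$, we get $|G|=\sum_jp_j$.

*(i) We have $\ker A=E$.* Let $v\in\ker A$ and put $q_j(v)=\langle A_*v,z_j(v)\rangle$. For all $t$,
$$\sum_jp_jK_{A_*}(tv;W_j^*)=\sum_jp_j.$$
By (B.1), $\log K_{A_*}(tv;W_j^*)=t^2q_j(v)+tc_j+o(1)$ as $t\to\infty$, for some constants $c_j$. Each kernel thus tends to $0$, $1$ or $\infty$, and the display forces all the limits to be $1$. Hence, on $\ker A$,
$$q_j=0,\qquad\langle A_*v,W_j^*v\rangle=q_j(v)+q_j(-v)=0 .$$
Let $E_j=E\cap\ker W_j^*$, which has dimension $d-2r$.

Suppose $L\ge2$. The image of $\ker A$ under $v\mapsto(A_*v,W_j^*v)$ is totally isotropic for a form of signature $(r,r)$, so its dimension is at most $r$. Since $\dim\ker A\ge d-r$, it follows that $E_j\subseteq\ker A$ and $\dim\ker A=d-r$. By (B.4), $E_1+E_2=E$, and the claim follows.

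Suppose $L=1$. Lemma 2(b) and $VS_G=V_*S_*$ show that $V$ is injective. Thus $z:=S_G/Z_G$, which satisfies $Vz(x)=V_*\sigma(W_1^*x)$, depends only on $W_1^*x$. Jensen's inequality for the probability measure $K_A(x;W)\,dG/Z_G(x)$ gives
$$\langle A_*x,\sigma(W_1^*x)\rangle=\log\big(Z_G(x)/|G|\big)\le\langle Ax,z(x)\rangle .$$
Replace $x$ by $x+tv$, with $v\in\ker A\cap\ker W_1^*$ and $t\in\mathbb R$. The right side does not change, so $A_*v$ is orthogonal to every $\sigma(W_1^*x)$. By Lemma 2(b), $A_*v=0$. Thus $\ker A\cap\ker W_1^*\subseteq E_1$, and counting dimensions shows that $W_1^*$ maps $\ker A$ onto $\mathbb R^r$. Lemma 2(a), applied to $q_1=0$ on $\ker A$, gives $\ker A\subseteq E$. Equality follows by dimension.

*(ii) We have $A=A_*$ after relabelling.* By (i), $A=J^\top A_*$ with $J$ invertible. Put $x=tv+u/t$ in $Z_G=Z_*$, with $v\in E$, and let $t\to\infty$. We obtain
$$\int e^{\langle y,J(Wv)_+\rangle}dG=\sum_jp_je^{\langle y,z_j(v)\rangle}\qquad(y\in\mathbb R^r).$$
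So the image of $G$ under $W\mapsto J(Wv)_+$ is $\sum_jp_j\delta_{z_j(v)}$. In particular, $J(Wv)_+\in\{z_1(v),\dots,z_L(v)\}$ for all $W\in\operatorname{supp}G$ and $v\in E$.

Since $z_1(v)$ ranges over $\mathbb R_+^r$, we have $\mathbb R_+^r\subseteq J\mathbb R_+^r$. By Fubini's theorem, some $W\in\operatorname{supp}G$ satisfies $J(Wv)_+=W_1^*v$ on a subset of $\{v\in E:W_1^*v>0\}$ of positive measure. Then $JI\bar W=\bar W_1^*$ for some diagonal zero-one matrix $I$, so $\bar W$ is onto. This gives $J\mathbb R_+^r\subseteq\mathbb R_+^r$.

Thus $J$ permutes the extreme rays of the orthant. After relabelling, $J=\operatorname{diag}(J_1,\dots,J_r)$ with every $J_k>0$.

By Lemma 2(c), $J\bar W\in\{0,\bar W_1^*,\dots,\bar W_L^*\}$ on $\operatorname{supp}G$. Choosing $v$ with $z_j(v)$ nonzero and different from the other $z_i(v)$ gives $G\{J\bar W=\bar W_j^*\}=p_j$. These sets exhaust the mass of $G$.

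For ReLU, the normalization gives $J_k=1$. For analytic $\sigma$, differentiate $Z_G=Z_*$ at $v\in E$ in a direction $u$ with $A_*u=e_k$:
$$J_k\sum_jp_j\sigma(w_{jk}^\top v/J_k)=\sum_jp_j\sigma(w_{jk}^\top v).$$
With $m$ from Lemma 2(d), the terms of degree $m$ give $J_k^{1-m}=1$. So $A=A_*$.

*(iii) Conclusion.* The functional $g\mapsto\int g\,d(G-G_*)$ is tangent, with $\Sigma_j=0$ and $\lambda$ equal to $G$ with the true atoms removed. Lemma 3 with $\dot A=0$ shows that it is zero. Hence $S_G=S_*$, and Lemma 2(b) gives $V=V_*$. This completes the proof of Proposition 1. ∎

## B Additional Theoretical Results

**Merging the Fitted Prompts.** The following construction is in the spirit of [9]. Let $G=\widehat G_{n,L'}$, where $L'=\infty$ is allowed, and put $\epsilon_n=n^{-1/8}$. Let $\mathcal A$ be the set of points of $\mathcal W$ whose closed $\epsilon_n$-ball has $G$-mass at least $\epsilon_n$. Choose a maximal subset of $\mathcal A$ whose mutual distances exceed $4\epsilon_n$. For each Voronoi cell of that subset, report the mass and barycentre of $G$.

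**Corollary 1.** *Under (B.1)–(B.4), this procedure returns exactly $L$ prompts with probability tending to one. Up to relabelling, it estimates every $(p_j,W_j^*)$ with error $O_P(n^{-1/2})$.*

*Proof.* Align $G$. We have $G\{\|\Delta\|>\epsilon_n\}\le\mathcal D/\epsilon_n^2=O_P(n^{-1/4})$, which is below $\epsilon_n$ with probability tending to one. Also $G(\mathcal V_j)\to p_j$ in probability. So, with probability tending to one, $\mathcal A$ contains every $W_j^*$ and lies within $2\epsilon_n$ of the true atoms. Exactly one point is then chosen near each true atom.

The new cells differ from the $\mathcal V_j$ only where $\|\Delta\|\gtrsim1$, a region of mass $\lesssim\mathcal D$. The claim follows from (2) and Theorem 1. ∎

**Lower Bounds.** The splitting construction in part (b) follows [10].

**Proposition 2.** *Assume (B.1)–(B.4).*

*(a) Let $G_n=(1-n^{-1/2})G_*$ with $n\ge2$. Every estimator $\widetilde G$ satisfies*
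$$\max_{G\in\{G_*,G_n\}}\mathbb E_G\,\mathcal D(\widetilde G,G)\gtrsim n^{-1/2}.$$

*(b) Let $G_n$ be obtained by splitting $W_1^*$ into the two atoms $(1\pm n^{-1/4})W_1^*$, each of weight $p_1/2$. For large $n$, the two error probabilities of any test of $G_*$ against $G_n$ have sum $\gtrsim1$.*

*Proof.* In both cases $\Phi_{G_n}=0$ and $\mathcal R(G_n)\lesssim n^{-1/2}$. For ReLU, the middle term of (5) vanishes, because every row is a positive multiple of the corresponding true row. Lemma 1 gives $\|F_{G_n}\|_\infty\lesssim n^{-1/2}$.

The Kullback–Leibler divergence between the two sample laws is $\mathrm{KL}=n\|F_{G_n}\|_2^2/(2\nu^2)\lesssim1$. By the Bretagnolle–Huber inequality, the errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. This proves (b).

For (a), note that $\mathcal D(\widetilde G,G)\ge\big||\widetilde G|-|G|\big|$, and that the two total masses differ by $|G_*|n^{-1/2}$. Apply the testing bound to the test that selects the mass closer to $|\widetilde G|$. ∎

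Part (a) shows that the rate in Theorem 1 is locally optimal. Part (b) shows that Corollary 1 must be pointwise in $G_*$: over alternatives with nearly coincident prompts, individual atoms cannot be located uniformly at a rate faster than $n^{-1/4}$.

**Other Smooth Activations.** The proof in [2] derives its theorem from the inequality $\mathcal D_1\lesssim\|F_G\|_2$. That inequality already implies the rate without the logarithm.

**Proposition 3.** *Let $\sigma\in C^3$, let $\mathcal X$ be bounded, and let the $h_j^0$ be bounded on $\mathcal X$. Let $\mathcal G'\subseteq\mathcal G_{L'}$, with $L'<\infty$, contain $G_*$, and suppose that $\mathcal D_1(G,G_*)\lesssim\|F_G\|_2$ on $\mathcal G'$. Then any least-squares estimator $\widehat G$ over $\mathcal G'$ satisfies $\mathbb E\,\mathcal D_1(\widehat G,G_*)\lesssim n^{-1/2}$. Here the constants may depend on $\mathcal G'$.*

*Proof.* Both $|G|\,\|U-U_*\|^2$ and $\big||G|-|G_*|\big|$ are $\lesssim\mathcal D_1$. Hence $\|U-U_*\|^2\lesssim\mathcal D_1$, and so $\mathcal R\lesssim\mathcal D_1\lesssim\|F_G\|_2$.

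Lemma 1 gives $F_G=\Phi_G+O_T(\|F_G\|_2)$. In particular, $\|\Phi_G\|_2\lesssim\|F_G\|_2$. Since $\Phi_G$ lies in a fixed finite-dimensional space of bounded functions, $F_G=O_T(\|F_G\|_2)$ outside a fixed $\mu$-null set. Comparing $\widehat G$ with $G_*$ as in (7), and using (4), gives $\|F_{\widehat G}\|_2^2\lesssim\zeta\|F_{\widehat G}\|_2$. ∎

## C Related Work

**Theory of Prompting and Mixture of Experts.** The closest result is Theorem 1 of [2], from which we take the model and the division of the inverse bound into local and global parts. Voronoi losses originate in [3]. The related rates for softmax-gated models in [11, 12] concern finite models under strong identifiability and carry logarithmic factors. We know of no earlier root-$n$ guarantee for prompts that is uniform in the number fitted.

**Mixture Models.** Gassiat and van Handel [13] describe the local geometry of finite mixtures. Le, Pham, Rinaldo and Ho [7] obtain logarithm-free rates and weak limits for smooth, strongly identifiable density mixtures of bounded order. Formula (18) is the analogue of their tangent representation without a bound on the number of atoms.

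Zhang and Volgushev [14] prove parametric adaptation of the unrestricted maximum likelihood estimator for Gaussian and Poisson mixtures. This is the nearest precedent for the case $L'=\infty$. These results do not cover normalized gates, a shared unknown projector, or kernels with kinks.

Testing a nonnegative measure against a nonnegative polynomial that vanishes on the true support is classical [8]. Here the scaling $x=tv+u/t$ makes that device available, although the measure lives in dimension $rd$ and the input only in dimension $d$.

**Over-parameterized Networks.** For absolute-value networks with Gaussian inputs, Zhou, Ge and Jin [6] separate the error of an averaged neuron from a kink residual, and identify the cubic squared-error cost of splitting a neuron. Decomposition (11) follows their idea. Their width-independent bound for the averaged neuron is the $3/4$ power of the $L^2$ error, whereas Proposition 1, for the present model, is linear in the $L^1$ error.

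Comparing an estimator with a local modification of itself is also used in [15], for Gaussian and Poisson likelihoods. In Appendix A.1.3, the modification is indexed by the size of the kink displacement.
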